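\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimal Motions of a Uniform Elastic Rod under Piecewise Constant Distributed Control: A Short Proof via a Discrete Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal motions of a uniform elastic rod made of $N\ge2$ equal control elements are studied. The inputs are two end loads and a normal force that is constant in space on each element, and no bounds are placed on them. Kostin and Gavrikov showed that all finite-energy states can be joined precisely when the horizon is at least twice the travel time of a wave along one element. They also showed that the transfer with the least mean energy is then unique and solves a linear boundary value problem with constant coefficients. We give a short proof of these results. Continuity of the rod is Kirchhoff's current law for the derivatives of the traveling waves, and the optimal derivatives are differences of a discrete potential plus an explicit constant. One construction thus yields controllability, optimality, and uniqueness. The potential is also found in closed form.
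\end{abstract}

\section{Introduction}

A vibrating rod driven by finitely many inputs cannot be steered arbitrarily fast, because waves need time to reach the actuators. Two questions arise for such a system: how long the control horizon must be, and which of the admissible motions is the best one.

For boundary control, both questions can be answered with d'Alembert's formula. Gugat, Leugering, and Sklyar~\cite{GLS} reduced norm-minimal Neumann control of a string to pointwise constraints and one integral constraint. Gugat, Tr\'elat, and Zuazua~\cite{GTZ} solved a tracking problem by verifying a candidate built from two geometric progressions. A rod loaded at its ends is treated in~\cite{GK21}. Infinite-horizon problems for networks of waves are converted to discrete time in~\cite{HJZ}.

Kostin and Gavrikov~\cite{KG} added to the end loads a distributed force, constant in space on each of $N\ge2$ elements of length $\lambda$, and minimized the mean mechanical energy. For a uniform rod with unit wave speed, their main result has three parts \cite[Theorems~1--4]{KG}:
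\begin{itemize}
\item[(i)] if $T<2\lambda$, some pairs of finite-energy states cannot be joined in time $T$;
\item[(ii)] if $T\ge2\lambda$, every pair can be joined;
\item[(iii)] in the latter case the optimal control problem (OCP) reduces to a one-dimensional quadratic variational problem. This problem has a unique solution, which is found from a linear boundary value problem (BVP) with constant coefficients.
\end{itemize}
For $M\lambda<T<(M+1)\lambda$, the proof cuts the waves and controls along a time-space mesh and obtains $4MN+10N$ equations for $6MN+2M+7N+1$ functions. These are resolved by an elimination that depends on the parity of $N$. The remaining functions are then matched at the mesh vertices and optimized. Horizons $T=M\lambda$ need another mesh~\cite{KG22} or a passage to the limit. The later study~\cite{GK23} of a different cost also relies on a mesh, and we know of no proof of (ii) and (iii) by other means.

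In this paper, (ii) and (iii) are proved together, with no elimination, vertex conditions, or parity cases. After the waves are differentiated, the controls drop out of the constraints. What remains is Kirchhoff's law on the lattice of characteristics and one scalar equation, which turns out to be orthogonal to that law. The optimal motion is then obtained from a discrete Poisson equation. We also solve this equation explicitly, so that the recurrent procedure of~\cite{KG} is replaced with a formula valid for all $N\ge2$ and $T\ge2\lambda$.

Several ingredients are borrowed. The elementwise d'Alembert representation, the splitting of the energy, and the argument for (i) come from~\cite{KG}. The form of the reduced constraints parallels~\cite{GLS}, and the closed formula is a matrix analogue of the one in~\cite{GTZ}. That a flow of least energy derives from a potential is Thomson's principle~\cite{DS}; in control theory the same duality underlies the Hilbert uniqueness method~\cite{Lions}. Our contribution is to recognize the rod problem as such a flow problem and to solve it in this form. None of the cited results is needed in the proofs.

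Sect.~\ref{sec:2} states the OCP. Sect.~\ref{sec:3} rewrites it in terms of traveling waves and proves (i). Sect.~\ref{sec:4} contains the proofs of (ii) and (iii), followed by the closed formula and an example. Sect.~\ref{sec:5} concludes.

\section{Statement of the Control Problem}\label{sec:2}

\subsection{State Variables and Control Inputs}

We choose units in which the density, the stiffness, and the element length are equal to one. The critical time $2\lambda$ thus becomes $2$. Throughout, $N\ge2$ and
\[
\Omega=(0,T)\times(0,N),\qquad \Omega_k=(0,T)\times(k-1,k),\quad k=1,\dots,N.
\]
The state consists of the displacement $v\in H^1(\Omega)$ and the dynamic variable $r\in H^1(\Omega)$. The derivatives $r_x$ and $r_t$ are the momentum density and the total normal force. The control $\bs u=(u_0,\dots,u_{N+1})\in H^1(0,T;\mathbb R^{N+2})$ collects the time integrals of the forces: $u_0'$ and $u_{N+1}'$ are the end loads, and $u_k'$ acts in the $k$th element. The motion obeys
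\begin{gather}
r_x=v_t,\qquad r_t=v_x+u_k'(t)\qquad\text{a.e. in }\Omega_k,\quad k=1,\dots,N,\label{eq:pde}\\
r(t,0)=r_0(0)+u_0(t),\qquad r(t,N)=r_0(N)+u_{N+1}(t),\label{eq:bc}
\end{gather}
where $r_0$ is the initial value of $r$. Adding the same function of time to $r$ and to all $u_k$ has no effect on $v$. The control is therefore normalized by
\begin{equation}\label{eq:norm}
\bs u(0)=0,\qquad u_0+u_1+\dots+u_{N+1}=0.
\end{equation}
The terminal value $\bs u(T)$ is not prescribed.

\subsection{Optimal Control Problem}

Given $v_0,r_0,v_1,r_1\in H^1(0,N)$, we require
\begin{equation}\label{eq:ends}
v(0,\cdot)=v_0,\quad r(0,\cdot)=r_0,\qquad v(T,\cdot)=v_1,\quad r(T,\cdot)=r_1+c.
\end{equation}
The constant $c\in\mathbb R$ is free, since it does not change the terminal momentum. A quadruple $(v,r,\bs u,c)$ satisfying \eqref{eq:pde}--\eqref{eq:ends} is called an \emph{admissible motion}.

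\begin{problem}\label{prob}
Among all admissible motions, find one that minimizes the mean energy
\[
E=\frac1{2T}\int_\Omega\big(v_t^2+v_x^2\big)\dd\Omega .
\]
\end{problem}

This is Problem~3 of~\cite{KG}, written in the coordinates $t/\lambda$ and $(x+1)/\lambda$. The change of coordinates preserves the values of $v$, $r$, $u_k$, and $TE$. The constraint $Q=0$ used there is equivalent to~\eqref{eq:pde}, and under~\eqref{eq:pde} the two energy densities agree. The control vector of~\cite{KG} consists of the differences $u_{k+1}-u_k$, which determine $\bs u$ by~\eqref{eq:norm}.

\section{Reduction of the Dynamic Problem to Traveling Waves}\label{sec:3}

\subsection{D'Alembert's Representation}

Take an admissible motion. By~\eqref{eq:pde}, the functions $v\pm(r-u_k)$ are annihilated by $\partial_t\mp\partial_x$ in the rectangle $\Omega_k$. Hence, in $\Omega_k$,
\begin{equation}\label{eq:dal}
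\begin{aligned}
v&=\alpha_k(t+x-k)+\beta_k(t-x+k-1),\\
r&=\alpha_k(t+x-k)-\beta_k(t-x+k-1)+u_k(t)
\end{aligned}
\end{equation}
with $\alpha_k,\beta_k\in H^1_{\rm loc}(-1,T)$. The argument of each wave is the instant at which it enters the element.

We work with the derivatives $a_k=\alpha_k'$ and $b_k=\beta_k'$. With the arguments as in~\eqref{eq:dal}, we have $v_t=r_x=a_k+b_k$ and $v_x=a_k-b_k$. Differentiating~\eqref{eq:ends} gives, for $k-1<x<k$,
\begin{equation}\label{eq:data}
\begin{aligned}
a_k(x-k)&=\tfrac12(r_0'+v_0')(x),& b_k(k-1-x)&=\tfrac12(r_0'-v_0')(x),\\
a_k(T+x-k)&=\tfrac12(r_1'+v_1')(x),& b_k(T+k-1-x)&=\tfrac12(r_1'-v_1')(x).
\end{aligned}
\end{equation}
Thus the data prescribe $a_k$ and $b_k$ on the set $J=(-1,0)\cup(T-1,T)$. In particular, $a_k,b_k\in L^2(-1,T)$. Relations between $L^2$ functions are understood almost everywhere.

\subsection{Continuity Conditions and the Critical Time}

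The two traces of $v$ on an inner line $x=k$ coincide. Differentiating this equality in time, we get
\begin{equation}\label{eq:kir}
\big[a_k(t)-b_{k+1}(t)\big]+\big[b_k(t-1)-a_{k+1}(t-1)\big]=0,\qquad 0<t<T,\quad k=1,\dots,N-1.
\end{equation}
In the same way, the continuity of $r$ and the boundary conditions~\eqref{eq:bc} give
\begin{equation}\label{eq:force}
u_{k+1}'(t)-u_k'(t)=a_k(t)+b_{k+1}(t)-b_k(t-1)-a_{k+1}(t-1),\qquad k=0,\dots,N,
\end{equation}
where $a_0=b_0=a_{N+1}=b_{N+1}=0$. Only~\eqref{eq:kir} restricts the waves. Relation~\eqref{eq:force} merely tells which forces produce them.

\begin{theorem}\label{th:short}
If $N\ge2$ and $0<T<2$, there is no admissible motion for the data $v_0(x)=x$, $r_0=v_1=r_1=0$.
\end{theorem}

\begin{proof}
The interval $(0,1)\cap(T-1,T)$ is nonempty. For $t$ in this interval, \eqref{eq:data} makes the first bracket in~\eqref{eq:kir} equal to $0$ and the second equal to $-1$.
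\end{proof}

\subsection{An Equivalent System of Constraints}

From now on $T\ge2$. The unknown is the part of the waves that the data leave free,
\[
\bs y=(a_k,b_k)_{k=1}^N\big|_{(0,T-1)}\in Y:=L^2(0,T-1;\mathbb R^{2N}).
\]
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms. All components of $\bs 1\in Y$ are equal to one.

Let $D\bs y\in L^2(0,T;\mathbb R^{N-1})$ be the left-hand side of~\eqref{eq:kir}, computed with $\bs y$ extended by zero to $J$. When the prescribed terms are moved to the right, \eqref{eq:kir} becomes $D\bs y=\bs d$ with the known function
\[
d_k(t)=\begin{cases}
a_{k+1}(t-1)-b_k(t-1),&0<t<1,\\
0,&1<t<T-1,\\
b_{k+1}(t)-a_k(t),&T-1<t<T.
\end{cases}
\]

A wave with argument $s\in(-1,T)$ stays in $\Omega_k$ during the time interval $(s,s+1)\cap(0,T)$. The length of this interval is $\omega(s)=\min\{s+1,1,T-s\}$, which equals one on $(0,T-1)$. Since $v_t=a_k+b_k$ and $\frac12(v_t^2+v_x^2)=a_k^2+b_k^2$, Fubini's theorem yields
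\begin{equation}\label{eq:fub}
\int_\Omega v_t\dd\Omega=\sum_{k=1}^N\int_{-1}^T\omega\,(a_k+b_k)\dd s,\qquad
TE=\sum_{k=1}^N\int_{-1}^T\omega\,(a_k^2+b_k^2)\dd s.
\end{equation}
Accordingly, we introduce two numbers that are determined by the data:
\[
\mu=\int_0^N(v_1-v_0)\dd x-\sum_{k=1}^N\int_J\omega\,(a_k+b_k)\dd s,\qquad
F_0=\sum_{k=1}^N\int_J\omega\,(a_k^2+b_k^2)\dd s.
\]

\begin{theorem}\label{th:red}
For $N\ge2$ and $T\ge2$, the admissible motions are in one-to-one correspondence with the solutions $\bs y\in Y$ of
\begin{equation}\label{eq:con}
D\bs y=\bs d,\qquad\langle\bs y,\bs 1\rangle=\mu.
\end{equation}
Under this correspondence, $TE=F_0+\|\bs y\|^2$.
\end{theorem}

\begin{proof}
The energy formula follows from~\eqref{eq:fub}. Also by~\eqref{eq:fub}, the second equation in~\eqref{eq:con} is equivalent to
\begin{equation}\label{eq:mean}
\int_\Omega v_t\dd\Omega=\int_0^N(v_1-v_0)\dd x.
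\end{equation}
Hence every admissible motion satisfies~\eqref{eq:con}.

Conversely, let $\bs y$ solve~\eqref{eq:con}, and extend it to $J$ by~\eqref{eq:data}. Take the primitives $\alpha_k,\beta_k\in H^1(-1,T)$ for which
\[
\alpha_k(x-k)=\tfrac12(v_0+r_0)(x),\qquad \beta_k(k-1-x)=\tfrac12(v_0-r_0)(x),\qquad k-1<x<k.
\]
Define $\bs u$ by \eqref{eq:force} and~\eqref{eq:norm}, and then $v,r$ by~\eqref{eq:dal}. Each of these steps is forced, so at most one motion corresponds to $\bs y$.

Equations~\eqref{eq:pde} and the initial conditions hold by construction. The jumps of $v$ and $r$ on the lines $x=k$, as well as the residuals of~\eqref{eq:bc}, are $H^1$ functions of time that vanish at $t=0$. Their derivatives vanish by \eqref{eq:kir} and~\eqref{eq:force}. Therefore \eqref{eq:bc} holds and $v,r\in H^1(\Omega)\cap C(\overline\Omega)$.

Finally, the continuous functions $v(T,\cdot)-v_1$ and $r(T,\cdot)-r_1$ have zero derivative on each element by~\eqref{eq:data}, so they are constants. The first constant is zero by~\eqref{eq:mean}. The second one is $c$.
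\end{proof}

\section{Optimal Control Design}\label{sec:4}

\subsection{Construction of the Optimal Motion}

The value $a_k(t)$ is carried by the segment joining the points $(t,k)$ and $(t+1,k-1)$. The value $b_k(t)$ is carried by the segment joining $(t,k-1)$ and $(t+1,k)$. If these values are viewed as currents flowing toward larger $x$, then~\eqref{eq:kir} is Kirchhoff's law at the node $(t,k)$, and $\|\bs y\|^2$ is the dissipated power. This suggests looking for currents that derive from a potential.

Let $\bs\varphi=(\varphi_1,\dots,\varphi_{N-1})\in L^2(0,T;\mathbb R^{N-1})$, and put $\varphi_0=\varphi_N=0$. Collecting the coefficients of $a_k$ and $b_k$ in $\langle D\bs y,\bs\varphi\rangle$, we see that the adjoint $D^*\bs\varphi\in Y$ has the components
\begin{equation}\label{eq:grad}
a_k(t)=\varphi_k(t)-\varphi_{k-1}(t+1),\qquad b_k(t)=\varphi_k(t+1)-\varphi_{k-1}(t).
\end{equation}
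These are the potential differences along the two segments. Substituting them into the two brackets of~\eqref{eq:kir} turns $DD^*\bs\varphi=\bs d$ into the discrete Poisson equation
\begin{equation}\label{eq:poi}
\sum_{s\in\{t-1,\,t+1\}\cap(0,T)}\big(2\varphi_k(t)-\varphi_{k-1}(s)-\varphi_{k+1}(s)\big)=d_k(t),\qquad k=1,\dots,N-1.
\end{equation}

\begin{theorem}\label{th:main}
Let $N\ge2$, $T\ge2$, and $v_0,r_0,v_1,r_1\in H^1(0,N)$. Then \eqref{eq:poi} has a unique solution $\bs\varphi\in L^2(0,T;\mathbb R^{N-1})$. Admissible motions exist, and Problem~\ref{prob} has exactly one solution. It corresponds to
\begin{equation}\label{eq:opt}
\bs y^*=D^*\bs\varphi+\gamma\bs 1,\qquad\gamma=\frac{\mu}{2N(T-1)}.
\end{equation}
The optimal control is given by \eqref{eq:force} and~\eqref{eq:norm}, and the minimal energy $E^*$ by
\begin{equation}\label{eq:cost}
TE^*=F_0+\langle\bs\varphi,\bs d\rangle+\frac{\mu^2}{2N(T-1)}.
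\end{equation}
\end{theorem}

\begin{proof}
\textit{Step I: the potential.} For $z\in(0,1)$, let $z,z+1,\dots,z+m$ be the points of $z+\mathbb Z$ in $(0,T)$. Since $T\ge2$, we have $m\ge1$. At these points \eqref{eq:poi} is a square linear system for the numbers $\varphi_k(z+j)$, and its matrix depends only on $N$ and $m$.

This matrix is nonsingular. Indeed, in a solution of the homogeneous system each $\varphi_k(z+j)$ is the arithmetic mean of its two or four neighbors $\varphi_{k\pm1}(s)$. If the solution is nonzero, choose among the entries of largest modulus one with the least $k$. It has a neighbor with index $k-1$, whose modulus is strictly smaller. So it cannot be the mean of its neighbors.

As $m$ takes at most two values, each on an interval of $z$, applying the inverse matrices to $\bs d\in L^2$ gives a unique $\bs\varphi\in L^2$.

\textit{Step II: admissibility.} Both brackets in~\eqref{eq:kir} vanish when all waves are equal, so $D\bs 1=0$. Hence
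\[
D\bs y^*=DD^*\bs\varphi=\bs d,\qquad
\langle\bs y^*,\bs 1\rangle=\langle\bs\varphi,D\bs 1\rangle+2N(T-1)\gamma=\mu.
\]
By Theorem~\ref{th:red}, $\bs y^*$ defines an admissible motion.

\textit{Step III: optimality.} Any solution of~\eqref{eq:con} has the form $\bs y^*+\bs q$ with $D\bs q=0$ and $\langle\bs q,\bs 1\rangle=0$. Then
\[
\langle\bs y^*,\bs q\rangle=\langle\bs\varphi,D\bs q\rangle+\gamma\langle\bs 1,\bs q\rangle=0,
\qquad\text{so}\qquad
\|\bs y^*+\bs q\|^2=\|\bs y^*\|^2+\|\bs q\|^2.
\]
Thus $\bs y^*$ is the only minimizer. Lastly, $\|\bs y^*\|^2=\langle\bs\varphi,D\bs y^*\rangle+\gamma\langle\bs 1,\bs y^*\rangle=\langle\bs\varphi,\bs d\rangle+\gamma\mu$, which gives~\eqref{eq:cost}.
\end{proof}

Theorem~1 of~\cite{KG}, in which $T>2$, may also be read with the constant $c$ prescribed. That version holds as well. Integrating the second equation of~\eqref{eq:pde} over $\Omega$ and using \eqref{eq:bc}--\eqref{eq:ends}, we find
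\begin{equation}\label{eq:c}
(N+2)\,c=\int_\Omega v_x\dd\Omega+\int_0^N(r_0-r_1)\dd x+(r_0-r_1)(0)+(r_0-r_1)(N).
\end{equation}
Now add a number $\varepsilon$ to $a_1$ on $(1,T-1)$ and subtract it from $b_1$ on $(0,T-2)$. This preserves~\eqref{eq:con} and changes $\int_\Omega v_x\dd\Omega$ by $2\varepsilon(T-2)$. For $T>2$, every value of $c$ is therefore attained by an admissible motion.

\subsection{The One-Dimensional Variational Problem}

The optimal motion is now known. To complete (iii), it remains to express Theorem~\ref{th:main} as a BVP.

Write $T=M+\tau$ with an integer $M\ge2$ and $0\le\tau<1$. Put $z_0=0$, $z_1=\tau$, $z_2=1$. On the interval $Z_i=(z_i,z_{i+1})$, $i=0,1$, the number $m$ of Step~I equals $M-i$. If $\tau=0$, the index $i=0$ is omitted. For $z\in Z_i$, stack the values $\bs y(z),\dots,\bs y(z+m-1)$ into one vector $\bs y_i(z)$. Let $\bs e_i$ be the vector of ones of the same size.

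The equation $D\bs y=\bs d$ is a linear algebraic system for $\bs y_i(z)$ whose matrix is constant on $Z_i$. Let the columns of $\bs A_i$ form a basis of the kernel of this matrix. Let $\bs g_i\in H^1(Z_i)$ be a primitive of any particular $L^2$ solution; such solutions exist by Theorem~\ref{th:main}. The solutions of~\eqref{eq:con} are then parametrized one-to-one by $\bs y_i=\bs A_i\bs\eta_i'+\bs g_i'$, where the vector functions $\bs\eta_i\in H^1(Z_i)$ satisfy
\begin{equation}\label{eq:ess}
\bs\eta_i(z_i)=0,\qquad
\sum_i\bs e_i\cdot\big(\bs A_i\bs\eta_i+\bs g_i\big)\Big|_{z_i}^{z_{i+1}}=\mu.
\end{equation}

\begin{theorem}\label{th:bvp}
Under the assumptions of Theorem~\ref{th:main}, Problem~\ref{prob} is equivalent to minimizing the quadratic functional
\[
\sum_i\int_{Z_i}\big|\bs A_i\bs\eta_i'+\bs g_i'\big|^2\dd z
\]
subject to the linear boundary conditions~\eqref{eq:ess}. The minimizer exists and is unique. It is the only solution of the system with constant coefficients
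\begin{equation}\label{eq:el}
\bs p_i'=0,\qquad\bs p_i:=\bs A_i^{\rm T}\bs A_i\bs\eta_i'+\bs A_i^{\rm T}\bs g_i',
\end{equation}
that satisfies~\eqref{eq:ess} and the natural conditions $\bs p_i(z_{i+1})=h\bs A_i^{\rm T}\bs e_i$ with some common multiplier $h\in\mathbb R$.
\end{theorem}

\begin{proof}
The functional equals $\|\bs y\|^2$, so the first two claims restate Theorems~\ref{th:red} and~\ref{th:main}. Equations~\eqref{eq:el} and the natural conditions together say that $\bs A_i^{\rm T}(\bs y_i-h\bs e_i)=0$ on $Z_i$. This means that $\bs y-h\bs 1$ is orthogonal to $\ker D$. By~\eqref{eq:opt}, $\bs y^*$ has this property with $h=\gamma$. If a solution $\bs y$ of~\eqref{eq:con} has it too, then both $\bs y$ and $\bs y^*$ are orthogonal to $\bs y-\bs y^*$. Hence $\bs y=\bs y^*$.
\end{proof}

The matrices in the BVP depend on the choice of free variables. In~\cite{KG} these variables are pieces of undifferentiated waves and controls, so the boundary conditions there also involve the mesh vertices and $c$. The conclusion is the same for any one-to-one parametrization of the admissible motions by $(\bs\eta_0,\bs\eta_1,c)$ with $\bs y_i=\bs A_i\bs\eta_i'+\bs g_i'$ and linear conditions on $c$ and the end values of $\bs\eta_i$. Indeed, Theorem~\ref{th:main} gives existence and uniqueness. By convexity, the minimizer is characterized by $\sum_i\int_{Z_i}\bs p_i\cdot\delta\bs\eta_i'\dd z=0$ for all admissible variations. Variations with compact support give~\eqref{eq:el}. What is left is the transversality condition $\sum_i\bs p_i\cdot\delta\bs\eta_i\big|_{z_i}^{z_{i+1}}=0$, which supplies the natural conditions.

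\subsection{The Potential in Closed Form}

The next result is not needed for (i)--(iii). It removes the matrix inversion from Step~I.

Let $\bs C$ be the $(N-1)\times(N-1)$ matrix with $C_{kl}=\frac12$ for $|k-l|=1$ and zeros elsewhere. Its eigenvectors are $(\sin(\pi kl/N))_{k=1}^{N-1}$, with the eigenvalues $\cos(\pi l/N)$, $l=1,\dots,N-1$. Define
\[
\bs S=(\bs I-\bs C^2)^{1/2},\qquad\bs R=\bs C(\bs I+\bs S)^{-1}.
\]
These symmetric matrices commute, $\bs S$ is positive definite, and the spectral norm of $\bs R$ is
\[
\sigma=\frac{\cos(\pi/N)}{1+\sin(\pi/N)}<1.
\]

\begin{theorem}\label{th:form}
Let $N\ge2$ and $T\ge2$, and let $z$ and $m$ be as in Step~I. Put $\bs P_j=\bs R^j+\bs R^{2m-j}$, where $\bs R^0=\bs I$. The solution of~\eqref{eq:poi} is
\begin{equation}\label{eq:form}
\bs\varphi(z+j)=\tfrac12\bs S^{-1}(\bs I-\bs R^{2m})^{-1}\big(\bs P_j\,\bs d(z)+\bs P_{m-j}\,\bs d(z+m)\big),\qquad j=0,\dots,m.
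\end{equation}
\end{theorem}

\begin{proof}
For $\bs\psi_j=\bs\varphi(z+j)$, the system~\eqref{eq:poi} reads
\begin{gather*}
2\bs\psi_j=\bs C(\bs\psi_{j-1}+\bs\psi_{j+1}),\qquad 0<j<m,\\
2(\bs\psi_0-\bs C\bs\psi_1)=\bs d(z),\qquad 2(\bs\psi_m-\bs C\bs\psi_{m-1})=\bs d(z+m).
\end{gather*}
The definitions give $\bs C=\bs R(\bs I+\bs S)$ and $\bs C\bs R=\bs I-\bs S$, whence $\bs C(\bs I+\bs R^2)=2\bs R$. It follows that $2\bs P_j=\bs C(\bs P_{j-1}+\bs P_{j+1})$ for $0<j\le m$. Since $\bs P_{m+1}=\bs P_{m-1}$, we get $\bs P_m-\bs C\bs P_{m-1}=0$. Moreover,
\[
\bs P_0-\bs C\bs P_1=(\bs I-\bs C\bs R)+\bs R^{2m-1}(\bs R-\bs C)=\bs S(\bs I-\bs R^{2m}).
\]
This proves~\eqref{eq:form} when $\bs d(z+m)=0$. The general case follows from linearity and the symmetry $j\mapsto m-j$.
\end{proof}

For fixed $N$, the two terms of~\eqref{eq:form} decay at least as fast as $\sigma^j$ and $\sigma^{m-j}$. Away from the ends of a long horizon, the optimal motion is therefore exponentially close, in the energy seminorm, to a rigid translation with velocity $2\gamma$. This is a turnpike property like the one in~\cite{GTZ}.

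\subsection{Example}

As a check, we take the data used in~\cite{KG}. In our coordinates they are $v_0=-r_0=\cos(6x/N-3)$ and $v_1=r_1=0$. Then $d_k(t)=v_0'(k-t)$ for $0<t<1$, and $d_k(t)=0$ for $t>1$.

For $N=2$ we have $\bs C=\bs R=0$, so $\varphi_1=d_1/2$. Direct integration gives $F_0=\|\bs d\|^2=\frac92-\frac34\sin6$ and $\mu=-(1+\cos3)$. By~\eqref{eq:cost},
\[
TE^*=\frac{27}4-\frac98\sin6+\frac{(1+\cos3)^2}{4(T-1)}\approx7.0643+\frac{2.5\cdot10^{-5}}{T-1},\qquad T\ge2.
\]
This agrees with the value $7.06$ in~\cite{KG}. That value is reported there as independent of $T$, which holds up to the small last term.

For $N=4$, the horizon $13/8$ of~\cite{KG} corresponds to $T=13/4$. Relations \eqref{eq:grad}, \eqref{eq:opt}, and~\eqref{eq:c} lead to
\[
6c=-2\cos3-\sum_{k=0}^3v_0(k)+2\sum_{k=1}^3\int_0^1\big(\varphi_k(z)-\varphi_k(z+m)\big)\dd z,
\]
where $m=3$ for $z<\frac14$ and $m=2$ for $z>\frac14$. By~\eqref{eq:form}, the right-hand side is approximately $1.9800-0.1515+1.0735$. Thus $c\approx0.484$, in agreement with the terminal constant $0.48$ found in~\cite{KG}.

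\section{Conclusions and Outlook}\label{sec:5}

For a uniform rod with $N\ge2$ equal control elements and two end loads, minimizing the mean energy has been reduced to finding a flow of least energy on the lattice of characteristics. The critical horizon is the least one for which almost every node of this lattice meets a segment not fixed by the data. From that horizon on, one discrete Poisson equation gives controllability, the unique optimal motion, and its cost.

The argument uses the equal travel times of the elements and the absence of restrictions on the forces. If the inputs are bounded or some of them are switched off, relations~\eqref{eq:force} become constraints on the waves. These cases are not covered here, and it would be useful to know which of them admit a similar potential.

\end{document}
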